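\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\RS}{\mathrm{RS}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Sharp Threshold for Suppressing Bursts of Packet Loss with Systematic Block Erasure Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reed--Solomon coding makes packet loss rare, but the losses that remain come in bursts. We determine what it costs to suppress these bursts with any systematic block code, linear or not. We assume Bernoulli network losses, a fixed rate $R$ below capacity, and a block length tending to infinity. For each fixed $b\ge2$, making $b$ consecutive losses rarer than under Reed--Solomon coding by an unbounded factor costs at least the fraction $R/b$ of the exponent of the residual loss rate. For any larger sacrifice, codes with long packets make such losses exponentially rarer. Among codes that sacrifice less, Reed--Solomon codes asymptotically minimize the probability of $b$ consecutive losses if and only if the network loss probability is at most $(1-R)/(1-R+bR)$.
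\end{abstract}

\section{Introduction}

A systematic block erasure code sends $N$ media packets unchanged, together with $K$ redundancy packets computed from them. The usual choice is a Reed--Solomon code, which repairs everything when at most $K$ of the $n=N+K$ packets are lost and repairs nothing otherwise. Many other choices are possible. A code may favor some packets over others, or repair part of a block when it cannot repair all of it.

For voice and video, it matters which packets remain missing, because an isolated gap is easier to conceal than several adjacent ones. McCann and Fendick [1] calculated the expected length of consecutive losses after Reed--Solomon decoding and observed that coding increases it. A related calculation appears in Frossard [2]. One stated purpose of [1] was to tell the behavior of block erasure codes in general from that of a particular implementation, but its analysis covers only the all-or-nothing rule above. This leaves open whether a better code could remove the bursts, and at what price.

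We answer this question for long blocks. Let $N/n\to R$, and let the network lose packets independently with probability $p<1-R$. Write $P_b$ for the probability that $b$ consecutive media packets of a block are all unrecoverable, so that $P_1$ is the residual loss rate. For Reed--Solomon codes, these probabilities all decay as $e^{-nE_\RS}$, up to subexponential factors, with a common exponent $E_\RS$. For each fixed $b\ge2$, we find a sharp threshold where the exponent of $P_1$ equals
\[
(1-R/b)\,E_\RS .
\]
Above the threshold, no systematic code improves on the Reed--Solomon value of $P_b$ by more than a constant factor. If $p\le(1-R)/(1-R+bR)$, not even a constant factor can be gained (Theorem 1), and this range of $p$ is exact (Theorem 3). Arbitrarily little below the threshold, systematic codes with packets of $O(n^2)$ bits improve $P_b$ by an exponential factor (Theorem 2). Burstiness therefore cannot be traded gradually against reliability. At rate $10/13$, for example, making back-to-back losses rarer by any unbounded factor costs more than $38\%$ of the exponent.

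The closest earlier results concern other measures of loss. Fashandi, Oveis Gharan and Khandani [3] proved that maximum distance separable (MDS) codes, such as Reed--Solomon codes, minimize the probability of a block error. That probability does not determine how many packets are lost in a failed block, or where. Roozbehani and Polyanskiy [4] bounded the bit error rate of a systematic code on one erasure channel in terms of its bit error rate on another. Their bounds concern average error rates of constant order, whereas we need joint loss probabilities that are exponentially small. Priority encoding transmission, due to Albanese et al.\ [5], gives finely graded unequal protection with codes that are not systematic. It shows that the restriction to systematic codes is essential, as we explain in Section IV. Our treatment of decoding failure as a monotone Boolean function follows a standard approach, used for example in [6].

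As in [1], all packets have the same size, blocks are coded separately, and there is no feedback. Our lower bounds place no restriction on the packet size or on how the redundancy packets are computed. A packet counts as recovered when the received positions determine it, whatever the contents of the block.

Section II gives the definitions and two inequalities for a window of consecutive packets. Section III proves the lower bounds above the threshold. Section IV constructs the codes that show the threshold and the range of $p$ to be sharp. Section V applies the results to the mean length of consecutive losses in an infinite sequence of blocks.

\section{Probability of Consecutive Losses After Erasure Coding}

\subsection{Initial Definitions and Notation}

\textbf{Definition:} A \textit{code} has media packets $X_1,\dots,X_N$ from a finite alphabet with at least two letters. They are sent in positions $1,\dots,N$. Positions $N+1,\dots,n$ carry arbitrary functions of $(X_1,\dots,X_N)$ with values in the same alphabet.

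\textbf{Definition:} A \textit{pattern} is the set $S\subseteq\{1,\dots,n\}$ of positions lost in the network. Let $U(S)$ be the set of $i\le N$ for which $X_i$ is not a function of the packets outside $S$. These are the \textit{unrecoverable} packets. Let $\cF$ be the set of patterns with $U(S)\ne\emptyset$.

We write $\PP_x$ and $\EE_x$ for probability and expectation when positions are lost independently with probability $x$. We abbreviate $S\cup\{s\}$ and $S\setminus\{s\}$ to $S+s$ and $S-s$.

\textbf{Definition:} Fix $b\ge1$. A \textit{window} is one of the $N-b+1$ sets $T$ of $b$ consecutive media positions. Let
\[
P_b(x)=\frac1{N-b+1}\sum_T\PP_x\big(T\subseteq U(S)\big),\qquad
F(x)=\PP_x(\cF),\qquad \Phi(x)=\PP_x(|S|>K).
\]
When the argument is omitted, it is $p$. In the notation of [1], $\Phi=1-Q(0)$.

All limits are taken along a sequence of codes with $n\to\infty$ and $N/n\to R\in(0,1)$. The alphabet may vary with $n$. We put $r=1-R$ and fix $p\in(0,r)$. Logarithms are natural.

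\textbf{Definition:} The \textit{loss exponent} of the sequence is $\liminf(-\frac1n\log P_1)$.

We also use the constants
\[
E_\RS=D(r\|p),\qquad \alpha=1-\frac Rb,\qquad
\lambda(x)=\frac{r(1-x)}{Rx},\qquad \lambda=\lambda(p),\qquad \theta=1-\frac1\lambda,
\]
where $D(u\|x)=u\log\frac ux+(1-u)\log\frac{1-u}{1-x}$. Notice that $\lambda(x)>1$ for $x<r$, and that $\lambda\ge b$ is equivalent to $p\le r/(r+bR)$.

\subsection{The Reed--Solomon Benchmark}

Fix $0<x<r$. The ratio $\PP_x(|S|=e+1)/\PP_x(|S|=e)$ decreases with $e$ and tends to $1/\lambda(x)$ when $e=K+O(1)$. Hence $\EE_x[\,|S|\mid |S|>K]=K+O(1)$, and for each fixed integer $j$,
\begin{equation}\label{levels}
\frac{\PP_x(|S|=K+1-j)}{\Phi(x)}\longrightarrow\Big(1-\frac1{\lambda(x)}\Big)\lambda(x)^j .
\end{equation}
Stirling's formula gives $\Phi(x)=e^{-nD(r\|x)+o(n)}$. It follows that, uniformly over patterns $S$,
\begin{equation}\label{tilt}
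\PP_x(S)=e^{o(n)}\,\Phi(x)\,\lambda(x)^{K-|S|}\,\PP_r(S).
\end{equation}
For $x<z<r$, the ratio $\PP_z(S)/\PP_x(S)$ is proportional to $\rho^{|S|}$, where $\rho=\lambda(x)/\lambda(z)>1$. Since $\Phi(z)/\Phi(x)$ is an average of this ratio over patterns with $|S|>K$, we also have
\begin{equation}\label{compare}
\frac{\PP_z(S)}{\Phi(z)}\le\rho^{|S|-K}\,\frac{\PP_x(S)}{\Phi(x)} .
\end{equation}

For a Reed--Solomon code, $U(S)$ is empty if $|S|\le K$, and otherwise it contains every media position in $S$. By \eqref{levels}, its value of $P_b$ is
\begin{equation}\label{rs}
P_b^\RS=(r^b+o(1))\,\Phi ,
\end{equation}
and its loss exponent is $E_\RS$.

\subsection{Inequalities for a Single Window}

For any code, $U(S)$ can only grow as $S$ grows. Receiving packets that were already determined gives no new information. Thus, for a set $A$ of media positions,
\begin{equation}\label{closure}
A\cap U(S)=\emptyset\quad\Longrightarrow\quad U(S\setminus A)=U(S).
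\end{equation}

\textbf{Definition:} Let the media packets be independent and uniform, and measure entropy in units of one packet. The \textit{deficiency} $h(S)$ is the conditional entropy of $(X_1,\dots,X_N)$ given the packets outside $S$.

The deficiency is positive exactly on $\cF$. The received packets have entropy at most $n-|S|$, so $h(S)\ge|S|-K$. In particular,
\[
\Phi(x)\le F(x)\le NP_1(x).
\]
For a media position $i\in S$, the difference $h(S)-h(S-i)$ is the conditional entropy of $X_i$ given the packets outside $S$. It lies in $[0,1]$, and it vanishes unless $i\in U(S)$.

\begin{lemma}
Let $T\subseteq S$ be a window, let $M\ge1$ be an integer, and put $\hat h=\min(\lceil h\rceil,M)$. Then
\begin{align}
\Big|\sum_{A\subseteq T}(-1)^{|A|}\one_\cF(S\setminus A)\Big|&\le2^{b-1}\,\one\{T\subseteq U(S)\},\label{alt}\\
\sum_{i\in T}\big(\hat h(S)-\hat h(S-i)\big)-(b-1)\one_\cF(S)&\le\one\{T\subseteq U(S)\}.\label{count}
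\end{align}
\end{lemma}

\begin{IEEEproof}
The sum in \eqref{alt} has $2^{b-1}$ terms of each sign, so its absolute value is at most $2^{b-1}$. Suppose that some $i\in T$ is not in $U(S)$. Then $i\notin U(S\setminus A)$ for every $A\subseteq T-i$, and the terms for $A$ and $A+i$ cancel by \eqref{closure}.

Both sides of \eqref{count} vanish if $S\notin\cF$. Otherwise, each difference in the sum is $0$ or $1$, and it can be $1$ only if $i\in U(S)$. The left side is then at most $1$, and it is positive only if all $b$ differences equal $1$.
\end{IEEEproof}

\section{Codes Above the Threshold}

The value of the threshold has a simple explanation. To avoid bursts in a failed block, a code must recover about $N/b$ packets or more. If these were always the same packets, their arrival would have no bearing on the failure, by \eqref{closure}. Heavy losses in the other $n-N/b\approx\alpha n$ positions would then suffice to cause it.

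The difficulty is that the recovered set may depend on the pattern, and there are exponentially many candidates for it. We first show that, when bursts are exponentially rarer than failures, one fixed set serves for enough patterns. We then treat smaller improvements.

\subsection{Finding a Fixed Set of Recovered Packets}

For a real function $g$ of the pattern, let
\[
\mathcal D(g)=\sum_{s=1}^n\EE_x\big(g(S+s)-g(S-s)\big)^2 .
\]
The logarithmic Sobolev inequality for Bernoulli product measures ([7]; see also [8, Ch.~5]) states that
\[
\EE_x\Big[g^2\log\frac{g^2}{\EE_xg^2}\Big]\le\frac{x(1-x)}{1-2x}\log\Big(\frac{1-x}{x}\Big)\,\mathcal D(g).
\]
The coefficient, defined by continuity at $x=1/2$, is at most $1/2$. Applying Jensen's inequality on the support of $g$ gives, for $g$ not identically zero,
\begin{equation}\label{support}
\EE_x[g^2]\,\log\frac1{\PP_x(g\ne0)}\le\frac12\,\mathcal D(g).
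\end{equation}
This way of bounding a support is known; see [9]. We combine it with a quadratic partition of unity, an idea taken from the IMS localization formula of spectral theory [10].

\begin{lemma}
If the loss exponent exceeds $\alpha E_\RS$, then $F(x)\le e^{o(n)}P_b(x)$ for every fixed $x<r$ sufficiently close to $r$.
\end{lemma}

\begin{IEEEproof}
Fix $x\in(p,r)$, and suppose that $P_b(x)\le e^{-cn}F(x)$ along a subsequence, for some $c>0$. Put
\[
\gamma=\frac{r-x}{2x(1-x)},\qquad\varepsilon=\sqrt{\gamma/\alpha}.
\]
We will show that the loss exponent is at most
\begin{equation}\label{psi}
\gamma+\alpha\Big[(x+\varepsilon)\log\frac xp+(1-x-\varepsilon)\log\frac{1-x}{1-p}\Big].
\end{equation}
This proves the lemma, because \eqref{psi} does not depend on $c$ and tends to $\alpha E_\RS$ as $x\to r$.

\textit{Step 1: most failures are far from a burst.} Choose $m=\lfloor N/b\rfloor$ disjoint windows $T_1,\dots,T_m$. For a media position $i$, let
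\[
d_i(S)=\min\{|J|:\ i\in U(S\cup J)\}.
\]
This number is zero exactly when $i\in U(S)$. It changes by at most $1$ when a position is added to or removed from $S$. For a constant $\delta>0$, let $\cG$ consist of those $S\in\cF$ for which every $T_t$ contains an $i$ with $d_i(S)>\delta n$.

If $S\in\cF\setminus\cG$, then $T_t\subseteq U(S\cup J)$ for some $t$ and some $J$ with $|J|\le b\delta n$. For fixed $t$ and $J$, this event has probability
\[
\PP_x\big(T_t\subseteq U(S)\mid J\subseteq S\big)\le x^{-|J|}NP_b(x).
\]
Choose $\delta$ so small that $N^2\sum_{j\le b\delta n}\binom nj x^{-j}\le e^{cn/2}$ for large $n$. A union bound gives
\begin{equation}\label{far}
\PP_x(\cF\setminus\cG)\le e^{-cn/2}F(x).
\end{equation}

\textit{Step 2: a slowly varying choice of recovered packets.} For $S\in\cG$, let $v_t(S)$ be the vector $(d_i(S))_{i\in T_t}$ scaled to have Euclidean length $1$. Define
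\[
V(S)=v_1(S)\otimes\dots\otimes v_m(S)\quad(S\in\cG),\qquad V(S)=0\quad(S\notin\cG).
\]
The coordinates $V_A$ of $V$ are indexed by the sets $A$ consisting of one position from each $T_t$. If $V_A(S)\ne0$, then $S\in\cF$ and $A\cap U(S)=\emptyset$. Also, by \eqref{far},
\begin{equation}\label{mass}
\sum_A\EE_x[V_A^2]=\PP_x(\cG)=(1-o(1))F(x).
\end{equation}

We next bound $\sum_A\mathcal D(V_A)=\sum_s\EE_x\|V(S+s)-V(S-s)\|^2$. Suppose first that $S+s$ and $S-s$ both lie in $\cG$. Then $\|v_t(S+s)-v_t(S-s)\|\le2\sqrt b/(\delta n)$ for each $t$. The inner products $a_t=\langle v_t(S+s),v_t(S-s)\rangle$ lie in $[0,1]$, so
\[
\|V(S+s)-V(S-s)\|^2=2\Big(1-\prod_ta_t\Big)\le\sum_t2(1-a_t)\le\frac{4N}{\delta^2n^2}.
\]
Since $S\in\cF$ in this case, these terms contribute at most $4F(x)/\delta^2$ in total.

In every other case the squared distance is at most $1$. The terms for which $S+s$ or $S-s$ lies in $\cF\setminus\cG$ contribute at most $n\PP_x(\cF\setminus\cG)/(x(1-x))$, which is $o(F(x))$. All remaining nonzero terms have $S+s\in\cF$ and $S-s\notin\cF$. Differentiating the polynomial $F$ in two ways (the Margulis--Russo formula) gives
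\[
\sum_s\PP_x(S+s\in\cF,\ S-s\notin\cF)=F'(x)=F(x)\,\frac{\EE_x[\,|S|\mid\cF]-nx}{x(1-x)} .
\]
The set $\cF$ consists of all patterns with $|S|>K$ and possibly some smaller ones. Hence $\EE_x[\,|S|\mid\cF]\le K+O(1)=rn+o(n)$. Adding the three contributions,
\begin{equation}\label{energy}
\sum_A\mathcal D(V_A)\le(2\gamma+o(1))\,nF(x).
\end{equation}

\textit{Step 3: one set suffices.} Sum \eqref{support} over the functions $V_A$ that are not identically zero. By \eqref{mass} and \eqref{energy}, some $A$ satisfies $\PP_x(V_A\ne0)\ge e^{-\gamma n-o(n)}$. For this $A$, \eqref{closure} gives
\[
\PP_x(S\setminus A\in\cF)\ge e^{-\gamma n-o(n)} .
\]
This event is contained in $\cF$, and it depends only on the $n-m=\alpha n+o(n)$ positions outside $A$. By Hoeffding's inequality, $|S\setminus A|>(x+\varepsilon)(n-m)$ has probability at most $e^{-2\gamma n+o(n)}$, so we may discard those patterns. Changing the loss probability from $x$ to $p$ on the positions outside $A$ now yields
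\[
NP_1\ge F(p)\ge e^{-\gamma n-o(n)}\left[\Big(\frac px\Big)^{x+\varepsilon}\Big(\frac{1-p}{1-x}\Big)^{1-x-\varepsilon}\right]^{n-m}.
\]
This proves the bound \eqref{psi}.
\end{IEEEproof}

\subsection{From Exponential Estimates to Constant Factors}

The next lemma removes the subexponential factor, at the expense of moving to a higher loss probability.

\begin{lemma}
Fix $0<x<z<r$. If $F(x)\le e^{o(n)}\Phi(x)$, then $F(z)=O(P_b(z))$.
\end{lemma}

\begin{IEEEproof}
Let $\Gamma(S)$ be the average of $\prod_{i\in T}(\one\{i\in S\}-z)$ over all windows $T$. Then $|\Gamma|\le1$, and changing one position changes $\Gamma$ by $O(1/n)$. Its mean under $\PP_r$ is $\mu=(r-z)^b>0$. The bounded differences inequality [8, Ch.~6] therefore gives $\PP_r(\Gamma<\mu/2)\le e^{-cn}$ for some $c>0$.

Choose $\varepsilon>0$ with $\lambda(z)^\varepsilon<e^c$. By \eqref{tilt} and \eqref{compare}, respectively,
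\begin{align*}
\PP_z(\Gamma<\mu/2,\ |S|>K-\varepsilon n)&\le e^{o(n)}\lambda(z)^{\varepsilon n}e^{-cn}\Phi(z)=o(\Phi(z)),\\
\PP_z(S\in\cF,\ |S|\le K-\varepsilon n)&\le\rho^{-\varepsilon n}\frac{F(x)}{\Phi(x)}\Phi(z)=o(\Phi(z)).
\end{align*}
Since $\Phi(z)\le F(z)$, we obtain $\EE_z[\Gamma\one_\cF]\ge(\mu/2-o(1))F(z)$.

On the other hand, summing over the possible losses inside a window $T$ and using \eqref{alt} gives
\begin{align*}
\EE_z\Big[\one_\cF(S)\prod_{i\in T}(\one\{i\in S\}-z)\Big]
&=z^b(1-z)^b\,\EE_z\Big[\sum_{A\subseteq T}(-1)^{|A|}\one_\cF(S\setminus A)\ \Big|\ T\subseteq S\Big]\\
&\le2^{b-1}\,\PP_z(T\subseteq U(S)).
\end{align*}
Averaging over $T$ shows that $\EE_z[\Gamma\one_\cF]\le2^{b-1}P_b(z)$.
\end{IEEEproof}

\subsection{Lower Bound on the Probability of Consecutive Losses}

\begin{theorem}
Fix $b\ge1$ and $0<p<1-R$. Every sequence of systematic block codes with rate tending to $R$ and loss exponent greater than $(1-R/b)E_\RS$ satisfies
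\[
\liminf\frac{P_b}{P_b^\RS}\ge\kappa_b,\qquad\text{where}\quad
\kappa_b=\begin{cases}1&\text{if }\lambda\ge b,\\ 2^{1-b}\theta^b&\text{if }\lambda<b.\end{cases}
\]
\end{theorem}

\begin{IEEEproof}
Let $\ell$ be the lower limit. We may assume that it is finite, and pass to a subsequence on which it is the limit. Then $P_b=O(\Phi)$. Applying \eqref{compare} to the patterns with $|S|\le K$ gives, for every fixed $x\in(p,r)$,
\[
P_b(x)\le\Phi(x)\,(1+P_b/\Phi)=O(\Phi(x)).
\]
Lemma 2 now shows that $F(x)\le e^{o(n)}\Phi(x)$ for some such $x$. Fix $z\in(x,r)$. By Lemma 3,
\begin{equation}\label{tight}
F(z)=O(\Phi(z)).
\end{equation}

We next examine the patterns with about $K$ losses. After passing to a diagonal subsequence, the following limits exist for all integers $j$ and all integers $t\ge1$:
\begin{align*}
f_{t,j}&=\lim\PP_p\big(\lceil h(S)\rceil\ge t\ \big|\ |S|=K+1-j\big),\\
\beta_j&=\lim\frac1{N-b+1}\sum_T\PP_p\big(T\subseteq U(S)\ \big|\ |S|=K+1-j,\ T\subseteq S\big).
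\end{align*}
Write $f_j=f_{1,j}$. By \eqref{levels} and \eqref{tight}, the sequence $f_j\lambda(z)^j$ is bounded, so $f_j\to0$ as $j\to\infty$. For a sequence $g$ indexed by the integers, put
\[
\|g\|=\sum_j\lambda^j|g_j|,\qquad(\nabla g)_j=g_j-g_{j+1}.
\]
Equations \eqref{levels} and \eqref{rs} and Fatou's lemma give
\begin{equation}\label{fatou}
\ell\ge\theta\|\beta\|.
\end{equation}

To bound $\beta$, we average Lemma 1. Choose a uniform window $T$, and then a uniform $S\supseteq T$ of size $K+1-j$. Let $A\subseteq T$ occupy $a$ prescribed places within the window. Let $S'$ be a uniform pattern of size $K+1-j-a$, and let $W(S')$ be the fraction of windows in which $S'$ omits exactly the prescribed places. For any function $\varphi$,
\[
\EE\,\varphi(S\setminus A)=\frac{\EE[\varphi(S')W(S')]}{\EE\,W(S')} .
\]
The mean of $W$ tends to $R^ar^{b-a}>0$. Its variance tends to zero, because the patterns in two disjoint windows are asymptotically independent. Hence $\EE\,\varphi(S\setminus A)=\EE\,\varphi(S')+o(1)$, uniformly over functions bounded by a given constant. Taking $\varphi=\one_\cF$ in \eqref{alt} and $\varphi=\hat h$ in \eqref{count}, we obtain
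\begin{equation}\label{limits}
\beta_j\ge2^{1-b}|(\nabla^bf)_j|,\qquad
\beta_j\ge b\sum_{t=1}^M(f_{t,j}-f_{t,j+1})-(b-1)f_j .
\end{equation}

Let $Z_t=\sum_j\lambda^jf_{t,j}$. Since $h(S)\ge|S|-K$, we have $f_{t,j}=1$ for $j\le1-t$. Therefore
\begin{equation}\label{Z}
\lambda^{1-t}/\theta\le Z_t\le Z_1 .
\end{equation}
If $g_j\to0$ as $j\to\infty$, then $|g_j|\le\sum_{i\ge j}|(\nabla g)_i|$, and so $\theta\|g\|\le\|\nabla g\|$. Apply this to $f,\nabla f,\dots,\nabla^{b-1}f$. With \eqref{fatou} and the first inequality in \eqref{limits}, it gives
\[
\ell\ge2^{1-b}\theta^{b+1}Z_1\ge2^{1-b}\theta^b .
\]
This proves the case $\lambda<b$. It also shows, for every $\lambda$, that all the $Z_t$ are finite.

We may therefore multiply the second inequality in \eqref{limits} by $\lambda^j$ and sum over $j$:
\[
\|\beta\|\ge b\theta\sum_{t=1}^MZ_t-(b-1)Z_1=\Big(1-\frac b\lambda\Big)Z_1+b\theta\sum_{t=2}^MZ_t .
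\]
If $\lambda\ge b$, every coefficient on the right is nonnegative. Substituting \eqref{Z} and letting $M\to\infty$ gives
\[
\ell\ge1-\frac b\lambda+b\theta\sum_{t\ge2}\lambda^{1-t}=1,
\]
as required.
\end{IEEEproof}

\begin{corollary}
For $0<p<1-R$, every sequence of systematic block codes with rate tending to $R$ has $P_1\ge(1-o(1))P_1^\RS$.
\end{corollary}

\begin{IEEEproof}
A subsequence with $P_1\le P_1^\RS$ has loss exponent at least $E_\RS$. Apply Theorem 1 to it with $b=1$, recalling that $\lambda>1$.
\end{IEEEproof}

\section{Codes With Fewer Consecutive Losses}

\subsection{An Exponential Improvement Below the Threshold}

To match Theorem 1, we want a subcode that vanishes on every $b$th media packet and absorbs all of the uncertainty when slightly too many packets are lost. Its failure should require heavy losses across all the other positions. It must also be decodable from the media positions alone, since the code is to be systematic.

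A tensor product meets these requirements. Its layout, in which a packet holds a row and a column of an array, is adapted from secret sharing with bivariate polynomials [11]. We complete the subcode with generic vectors, an operation known for matroids as the Higgs lift [12].

\begin{theorem}
Fix $b\ge2$, $0<p<1-R$ and $\eta>0$. There is a $\delta>0$ such that, for any block sizes with $N/n\to R$, there are systematic block codes with
\[
P_1\le e^{-n((1-R/b)E_\RS-\eta)}\qquad\text{and}\qquad P_b\le e^{-\delta n}P_b^\RS
\]
for all large $n$. The codes are linear over a field of size $2^{n+1}$, and each packet consists of $2n$ field symbols.
\end{theorem}

\begin{IEEEproof}
Let $A$ be the set of media positions divisible by $b$, and let $B$ be the set of other media positions. Every window meets $A$, and $|B|\ge N/2$. Put $n'=n-|A|=\alpha n+o(n)$. Fix $\varepsilon\in(0,r-p)$ with $\alpha D(r-\varepsilon\|p)>\alpha E_\RS-\eta$, and let
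\[
k=\lceil(R+\varepsilon)n'\rceil,\qquad L=2n .
\]
Assign distinct field elements $\xi_s$ to the positions $s\notin A$.

\textit{The subcode.} Given polynomials $(g_i)_{i\in B}$ of degree less than $k$, form a word of $n$ packets as follows. Packets in $A$ are zero. Each packet $s\notin A$ holds the values $(g_i(\xi_s))_{i\in B}$. Each packet $i\in B$ also holds the $k$ coefficients of $g_i$. All packets are padded with zeros to length $L$. These words form a space $\mathcal W$ of dimension $k|B|\le NL$.

Let $\mathcal W(S)$ be the subspace of words that vanish outside $S$, and let $w(S)$ be its dimension. Let $y(S)$ be the number of received positions outside $A$. A word lies in $\mathcal W(S)$ exactly when $g_i=0$ for each $i\in B\setminus S$ and every other $g_i$ vanishes at the $y(S)$ received points. Thus
\begin{equation}\label{w}
w(S)=|S\cap B|\cdot\max\big(k-y(S),0\big).
\end{equation}

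\textit{The full code.} Append $NL-k|B|$ rows of independent indeterminates to a generator matrix of $\mathcal W$. On the $L(n-|S|)$ columns outside $S$, the original rows have rank $k|B|-w(S)$. The enlarged matrix therefore has rank
\[
\min\big(L(n-|S|),\ NL-w(S)\big)
\]
on those columns. For each $S$, choose a nonzero minor of this size. The product of these minors has degree at most $2^n$ in each indeterminate, so it is nonzero at some point over our field. Substitute that point, and let $\mathcal C\supseteq\mathcal W$ be the row space. Taking $S=\emptyset$ shows that $\dim\mathcal C=NL$. The space $\mathcal C(S)$ of its words that vanish outside $S$ then satisfies
\begin{equation}\label{lift}
\dim\mathcal C(S)=\max\big(L(|S|-K),\ w(S)\big).
\end{equation}
When $S$ is the set of redundancy positions, the right side is zero. Projection onto the first $N$ packets is therefore a bijection, and $\mathcal C$ is a systematic code. A media position belongs to $U(S)$ exactly when some word of $\mathcal C(S)$ is nonzero there.

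\textit{The loss rate.} By \eqref{w} and \eqref{lift}, a failure requires $|S|>K$ or $y(S)<(R+\varepsilon)n'$. The Chernoff bound gives
\[
P_1\le\Phi+e^{-n'D(r-\varepsilon\|p)},
\]
which proves the first assertion.

\textit{The bursts.} If $w(S)\ge L(|S|-K)$, then $\mathcal C(S)=\mathcal W(S)$ by \eqref{lift}, and every packet in $A$ is recovered. Hence a window can be unrecoverable only if $L(|S|-K)>w(S)$.

Call $S$ typical if $|S\cap B|\ge r|B|/2$ and $y(S)\le(R+\varepsilon/2)n'$. By Hoeffding's inequality and \eqref{w}, there is a $c>0$ such that, for large $n$, the atypical patterns have $\PP_r$-probability at most $e^{-cn}$ and every typical pattern has $w(S)\ge cLn$. An unrecoverable window thus requires either an atypical pattern with $|S|>K$, or a pattern with $|S|>K+cn$. By \eqref{tilt},
\[
P_b\le e^{o(n)}\,\Phi\,\big(e^{-cn}+\lambda^{-cn}\big).
\]
The second assertion follows from \eqref{rs}.
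\end{IEEEproof}

Theorems 1 and 2 together locate the threshold.

\begin{corollary}
Fix $b\ge2$ and $0<p<1-R$. Among sequences of systematic block codes with rate tending to $R$, arbitrary packet sizes and $P_b=o(P_b^\RS)$, the supremum of the loss exponent is exactly $(1-R/b)E_\RS$.
\end{corollary}

\textbf{Remark:} No such gap exists without the systematic requirement. Priority encoding [5] can make every $b$th media packet recoverable from any $(R-\varepsilon)n$ received packets, and the others from any $(R+O(\varepsilon))n$. This reduces $P_b$ exponentially, at a cost in the loss exponent that vanishes with $\varepsilon$. The fraction $R/b$ is thus the price of sending the media packets unchanged.

\subsection{A Constant Improvement at High Loss Rates}

The condition $\lambda\ge b$ in Theorem 1 cannot be weakened. When it fails, a random linear code over a fixed field already has fewer bursts than a Reed--Solomon code.

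\begin{theorem}
Fix $b\ge2$ and $(1-R)/(1-R+bR)<p<1-R$. For any block sizes with $N/n\to R$, there are systematic linear codes over a fixed finite field, with one symbol per packet, such that $P_1=O(P_1^\RS)$ and $\limsup P_b/P_b^\RS<1$.
\end{theorem}

\begin{IEEEproof}
Let the redundancy packets be independent uniform linear combinations of the media packets over a field of size $q>\lambda$. Suppose that $|S|=K+1-j$ and that $S$ contains $a$ media positions. Then $a-1+j$ redundancy packets are received, and $U(S)$ is the support of the kernel of a uniform $(a-1+j)\times a$ matrix.

For $j\ge1$, a union bound over lines shows that the kernel is nonzero with probability at most $q^{1-j}/(q-1)$. For $j=0$, the same argument shows that the rows are dependent with probability at most $1/(q(q-1))$. If they are independent, the kernel is a uniform line. Its support contains a given window $T\subseteq S$ with probability $(1-1/q)^b/(1-q^{-a})$. Given $|S|=K+1$ and $T\subseteq S$, we have $a\to\infty$ in probability. For $j<0$, we use only $U(S)\subseteq S$.

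Uniformly over $j\ge0$, we have $\PP_p(|S|=K+1-j)\le(\lambda+o(1))^j\,\PP_p(|S|=K+1)$, and the conditional probability that $T\subseteq S$ is at most $r^b+o(1)$. Averaging over the code and using \eqref{levels},
\begin{align*}
\limsup\frac{\EE P_b}{P_b^\RS}
&\le1-\theta+\theta\Big[\Big(1-\frac1q\Big)^b+\frac1{q(q-1)}+\sum_{j\ge1}\frac{\lambda^jq^{1-j}}{q-1}\Big]\\
&=1+\frac{\theta(\lambda-b)}q+O(q^{-2}).
\end{align*}
Since $\lambda<b$, this is less than $1$ for a large fixed $q$. The same calculation with $b=1$ shows that $\EE P_1/P_1^\RS$ is bounded. Hence, for a small fixed $\varepsilon>0$, the mean of $P_b/P_b^\RS+\varepsilon P_1/P_1^\RS$ has upper limit less than $1$. For each $n$, choose a code at which this quantity is at most its mean.
\end{IEEEproof}

\section{Infinite Sequence of Blocks}

We now return to the length of consecutive losses. Suppose that one code is used in every block of an infinite stream. Following [1], a \textit{loss row} is a maximal run of unrecoverable media packets, which may cross a block boundary.

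\textbf{Definition:} Let $C$ be the long-run ratio of the number of unrecoverable packets to the number of loss rows. This gives every row equal weight, whereas the formula in [1] first averages within each run of failed blocks.

A block has $NP_1$ unrecoverable packets on average. Of these, $(N-1)P_2+\pi$ on average directly follow another unrecoverable packet, where $\pi=\PP_p(1\in U(S))\,\PP_p(N\in U(S))$ accounts for the boundary. Each of the others begins a row. The law of large numbers gives
\[
1-\frac1C=\frac{(N-1)P_2+\pi}{NP_1}.
\]
For Reed--Solomon codes, $\pi=P_1^2$, and \eqref{rs} shows that $C\to1/R$. This exceeds the value $1/(1-p)$ without coding, in agreement with the observation in [1]. For other codes, Theorem 1 with $b=2$ gives the following.

\begin{corollary}
Fix $0<p<1-R$. Every sequence of systematic block codes with rate tending to $R$ and loss exponent greater than $(1-R/2)E_\RS$ satisfies
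\[
\liminf\Big(1-\frac1C\Big)\frac{P_1}{P_1^\RS}\ge\kappa_2(1-R).
\]
In particular, if $P_1=O(P_1^\RS)$, then $\liminf C>1$. If $p\le(1-R)/(1+R)$ and $P_1\le(1+o(1))P_1^\RS$, then $\liminf C\ge1/R$.
\end{corollary}

Table 1 evaluates these quantities for $b=2$. The rates $5/7$ and $10/13$ are those of the examples in [1], but the entries are limits for long blocks.

\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$R$ & Reed--Solomon limit of $C$ & Fraction $R/2$ of the exponent & Largest $p$ with $\kappa_2=1$\\
\hline
$1/2$ & 2.00 & 25.0\% & 33.3\%\\
\hline
$5/7$ & 1.40 & 35.7\% & 16.7\%\\
\hline
$10/13$ & 1.30 & 38.5\% & 13.0\%\\
\hline
$9/10$ & 1.11 & 45.0\% & 5.3\%\\
\hline
\end{tabular}

\medskip
Table 1. The cost of suppressing back-to-back losses
\end{center}

\section{Conclusion}

For long blocks and Bernoulli losses, the bursts found in [1] occur with every systematic block code whose loss exponent is close to the best possible. A code can make $b$ consecutive losses rarer by more than a constant factor only by giving up at least the fraction $R/b$ of that exponent. With long packets, any larger sacrifice is enough. Among codes that give up less, Reed--Solomon codes asymptotically have the fewest such losses exactly when $p\le(1-R)/(1-R+bR)$.

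Several questions remain. For larger $p$, we have shown that the best constant factor lies strictly between $0$ and $1$, but we have not determined it. We do not treat codes whose loss exponent equals the threshold exactly, and we do not know whether the threshold can be approached with short packets. Finally, the proofs use the independence of network losses, and the corresponding threshold for the Gilbert--Elliott model is left open.

\section{References}

\noindent [1] B. McCann and K. Fendick. (2019). The Effect of Erasure Coding on the Burstiness of Packet Loss. arXiv:1911.03265.

\noindent [2] P. Frossard. (2001). FEC Performance in Multimedia Streaming. IEEE Communications Letters, 5(3).

\noindent [3] S. Fashandi, S. Oveis Gharan and A. K. Khandani. (2008). Optimal Coding for the Erasure Channel with Arbitrary Alphabet Size. arXiv:0805.4440.

\noindent [4] H. Roozbehani and Y. Polyanskiy. (2019). Low Density Majority Codes and the Problem of Graceful Degradation. arXiv:1911.12263.

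\noindent [5] A. Albanese, J. Bl\"omer, J. Edmonds, M. Luby and M. Sudan. (1996). Priority Encoding Transmission. IEEE Transactions on Information Theory, 42(6).

\noindent [6] S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. \c{S}a\c{s}o\u{g}lu and R. Urbanke. (2017). Reed--Muller Codes Achieve Capacity on Erasure Channels. IEEE Transactions on Information Theory, 63(7).

\noindent [7] P. Diaconis and L. Saloff-Coste. (1996). Logarithmic Sobolev Inequalities for Finite Markov Chains. Annals of Applied Probability, 6(3).

\noindent [8] S. Boucheron, G. Lugosi and P. Massart. (2013). Concentration Inequalities. Oxford University Press.

\noindent [9] A. Samorodnitsky. (2008). A Modified Logarithmic Sobolev Inequality for the Hamming Cube and Some Applications. arXiv:0807.1679.

\noindent [10] H. L. Cycon, R. G. Froese, W. Kirsch and B. Simon. (1987). Schr\"odinger Operators. Springer.

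\noindent [11] M. Ben-Or, S. Goldwasser and A. Wigderson. (1988). Completeness Theorems for Non-Cryptographic Fault-Tolerant Distributed Computation. Proceedings of the 20th ACM Symposium on Theory of Computing.

\noindent [12] J. Oxley. (2011). Matroid Theory, second edition. Oxford University Press.

\end{document}
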